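# Minimax Regret and the Limits of Mirror Descent for Tree-Structured Controlled Markov Chains with Unknown Mean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a regular controlled Markov chain with $K$ states, $N$ controls and known transitions. The losses are nonnegative and have unknown distributions with second moments at most $\sigma^2$. The chain is a complete tree with $H$ levels and random restarts, in which each control leads to one of $M$ equally likely successors, so that $K\asymp(MN)^{H-1}$. One would expect a regret of about $\sigma\sqrt{KNT}$ over the horizon $T$. We prove that, if $N\ge4$ and $\ln M$ exceeds a constant times $\sqrt N\ln N$, the minimax regret as $T\to\infty$ is
$$\sigma\sqrt T\,(M\sqrt N)^{(H-1)/2},$$
up to a factor $O(\ln N)$ per level and fixed powers of $N$ and $\ln K$. In contrast, mirror descent with importance-weighted losses has worst-case regret at least of order $\sigma\sqrt{KNT/H}$. This holds for all prox-functions, all gains, and all deterministic batches whose number and lengths are $o(T)$. For suitable $N$ and $M$ these methods are therefore suboptimal by a factor $K^\gamma$, where $\gamma>0$ is a very small absolute constant.

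## 1. INTRODUCTION

A controller often knows how its actions move a system but has to learn what they cost. Nazin and Miller (2011) studied this situation for a regular controlled Markov chain. They applied mirror descent on the polytope of stationary state–control frequencies and stated an asymptotic bound of order $(T^{-1}\sigma^2N\ln(NK)\ln T)^{1/3}$ for the excess mean loss. They regard the logarithmic dependence on $K$ as the main merit of the method, although their proof also involves the least stationary probability, which is at most $1/K$.

For bounded losses the rate in $T$ has since been improved to $T^{-1/2}$, up to logarithms. Neu et al. (2014) did this for uniformly mixing chains whose stationary probabilities are bounded below. Zimin and Neu (2013) did it for episodic chains, where mirror descent has regret of order $\sqrt{KNT}$ up to logarithms and horizon factors. On trees, Fiegel et al. (2023) obtained matching upper and lower bounds, up to logarithms, even for adversarial losses. Their lower bound for a fixed number of controls uses a tree without chance moves, which is a bandit with $N^H$ arms.

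These results show that mirror descent is nearly optimal for the *worst* chain. But here the chain is known, and the prox-function can be tailored to it. We ask whether this suffices to obtain the best dependence on $K$ for the *given* chain. Under full information, mirror descent is nearly universal in a similar sense (Srebro et al. (2011)).

The answer is negative already for complete trees. With wide chance moves, the number of controls enters the minimax regret through $\sqrt N$ per level instead of $N$ (Theorem 1). Mirror descent with the estimator of Nazin and Miller, in batches whose number and lengths are $o(T)$, pays for the full number of states under every prox-function (Theorem 2). Both results concern the coefficient of $\sqrt T$ as $T\to\infty$, and both lower bounds use rare large losses, as the second-moment assumption permits. They neither use nor contradict the $T^{-1/3}$ bound.

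The gain has a simple source. To choose between subtrees one needs their values, and the minimum of $N$ values can be estimated with small bias from accurate measurements of about $\sqrt N\ln N$ randomly chosen ones. This estimate has a large variance, but the chance move above it averages $M$ independent copies. The saving can therefore be repeated at every level. Mirror descent, on the other hand, is drawn to the minimum of its noisy loss estimates, and this minimum is too low.

Several ingredients are borrowed.

- Estimation of nonsmooth functionals by polynomial approximation, with lower bounds by moment matching, goes back to Lepski et al. (1999) and Cai and Low (2011).
- The degree $\sqrt N$ is that of the OR function (Nisan and Szegedy (1994)). We use its dual polynomial (Špalek (2008)), read as a pair of locally indistinguishable distributions (Bogdanov et al. (2016)).
- Kong et al. (2020) showed that an optimal value can be cheaper to learn than an optimal policy.

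The closest works we know concern pure exploration in linear bandits. Maiti et al. (2026) use value estimation to gain a polynomial factor over nonadaptive designs on a union of balls. Meisami (2026) shows that on a cube, that is, on one level of binary decisions, value estimation saves only a logarithmic factor. The contribution here is to compound a bounded saving through the levels of a tabular chain while controlling the loss paid for the measurements, and to prove the two lower bounds.

## 2. STATEMENT OF PROBLEM

### 2.1 Preliminary assumptions

At time $t=0,1,\dots$ the controller observes the state $z_t$, applies a control $u_t\in\{1,\dots,N\}$ and observes a loss $\xi_t$. We adopt the model of Nazin and Miller (2011).

**A1.** Given the past and the pair $(z_t,u_t)=(i,\ell)$, the next state and the loss are independent, with laws depending only on $(i,\ell)$. The transition laws are known and the loss laws are not.

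**A2.** The losses are nonnegative. Their means are denoted by $a_{i\ell}$.

**A3.** Their second moments are at most a known constant $\sigma^2$.

**A4.** For every stationary randomized strategy $d=(d^{i\ell})$, the transition matrix $\Pi(d)$ is irreducible and aperiodic.

Let $p(d)$ be the stationary distribution. The matrices $c^{i\ell}=p_i(d)d^{i\ell}$ form a polytope $C$, and $c$ determines $d$. Put $A_{\min}=\min_{c\in C}\langle a,c\rangle$. The worst-case regret of a strategy and the minimax regret are
$$R_T=\sup\Big(\mathbb E\sum_{t<T}\xi_t-TA_{\min}\Big),\qquad R_T^*=\inf R_T .$$
For each $T$, the supremum is over all loss laws satisfying A2–A3. The infimum is over all randomized nonanticipating strategies.

### 2.2 The tree chain

Fix integers $N\ge2$, $M\ge1$, $H\ge2$ and a number $\lambda\in(0,1]$. The states are the vertices of the complete tree with $H$ levels and $MN$ children per inner vertex. Thus
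$$(MN)^{H-1}\le K\le 2(MN)^{H-1}.$$
The root $*$ has height $h(*)=H$, the leaves have height 1, and $z_0=*$.

The children of an inner state $i$ are divided into $N$ groups of size $M$. Group $\ell$ consists of the *children of the pair* $(i,\ell)$, and control $\ell$ moves the chain to a uniformly chosen one of them.

From a leaf, under any control, the chain restarts according to
$$\nu=(1-\lambda)\,\delta_o+\lambda(1-1/K)\,\delta_*+(\lambda/K)\,\mathrm{Unif}.$$
Here Unif is uniform on all states, and $o$ is a fixed leaf below the pair $(*,1)$. The main case is $\lambda=1$.

An *episode* is the path from a start or restart to the next leaf. Its length is the height of its first state, whatever the controls. Since $\nu$ is positive and leaves have self-loops, A4 holds. Write $\bar h=\sum_i\nu_ih(i)\le H$.

### 2.3 Mirror descent strategies

A *mirror descent strategy* for the horizon $T$ is specified by deterministic instants $0=t_0<\dots<t_{\bar s}=T$ and deterministic functions $\psi_s:C\to(-\infty,+\infty]$. It keeps a matrix $\zeta_t$, with $\zeta_0=0$. For $t_s\le t<t_{s+1}$ it applies the stationary strategy corresponding to
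$$c_t=c_{t_s}\in\arg\min_{c\in C}\{\langle\zeta_{t_s},c\rangle+\psi_s(c)\}. \tag{1}$$
We assume that the minimum is finite and attained for every $\zeta\ge0$. At time $t$, entry $(z_t,u_t)$ of $\zeta$ is increased by an amount $\Xi_t$ with
$$\min\{\sigma,\ \xi_t/c_t^{z_tu_t}\}\le\Xi_t\le\xi_t/c_t^{z_tu_t}. \tag{2}$$

A sequence of such strategies, indexed by $T$, is *admissible* if $\bar s=o(T)$ and $\max_s(t_{s+1}-t_s)=o(T)$.

The functions $\psi_s$ include the gains. They may depend on the chain, on $\sigma$ and on $T$, and they need not be convex. Condition (2) allows truncated gradients. The algorithm of Nazin and Miller (2011) is admissible: it has $T^{2/3+o(1)}$ equal batches, and its Gibbs step is (1) with $\psi_s(c)$ proportional to the least negative entropy of a distribution on the vertices of $C$ with mean $c$.

## 3. MAIN RESULTS

Below, $\kappa_1,\kappa_2,\kappa_3$ are positive absolute constants, and
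$$k=\lceil\sqrt N\ln 2N\rceil,\qquad m=\lceil\log_2(2N^4)\rceil,\qquad \rho_j=1000N\sqrt{km}\,\big(600\sqrt{kmM}\big)^{j-1}.$$

**Proposition 1.** Let $N\ge4$ and $M\ge100^k$. For all $H$, $\lambda$ and $T$, the strategy of Section 4, which does not use $T$, satisfies
$$R_T\le\sigma\big[(\rho_1+2\sqrt\lambda\,\rho_H)\sqrt T+\rho_H+2H\big].$$

**Theorem 1.** Let $N\ge4$, $M\ge100^k$ and $\lambda=1$. Put $G=(M\sqrt N)^{(H-1)/2}$. Then
$$\frac{\kappa_1^H\,G}{N^{1/4}(\ln K)^{3/2}}\le\liminf_{T\to\infty}\frac{R_T^*}{\sigma\sqrt T}\le\limsup_{T\to\infty}\frac{R_T^*}{\sigma\sqrt T}\le(\kappa_2\ln N)^HN^{5/4}\,G .$$

**Theorem 2.** On every tree chain, every admissible sequence of mirror descent strategies satisfies
$$\liminf_{T\to\infty}\frac{R_T}{\sigma\sqrt T}\ge\kappa_3\sqrt{\frac{\lambda KN}{H}} .$$

*Remark 1.* We have $G\asymp\sqrt K\,N^{-(H-1)/4}$. Fix $N$ and $M$ as in Theorem 1 and let $H\to\infty$. The exponent of $K$ in the minimax regret is then
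$$\frac12-\frac{\ln N+O(\ln\ln N)}{4\ln(MN)} .$$
For mirror descent it is at least $1/2$, because $H=O(\ln K)$.

**Corollary 1.** There are absolute constants $N$, $M$ and $\gamma>0$ such that the following holds for all large $H$. Mirror descent refers to any admissible sequence.

(i) For $\lambda=1$, we have $\limsup_T R_T^*/(\sigma\sqrt T)\le K^{1/2-\gamma}$, while mirror descent has $\liminf_T R_T/(\sigma\sqrt T)\ge\kappa_3\sqrt{K/H}$.

(ii) For $\lambda=(\rho_1/\rho_H)^2$, we have $\limsup_T R_T^*/(\sigma\sqrt T)\le3\rho_1$, which does not depend on $K$, while mirror descent has $\liminf_T R_T/(\sigma\sqrt T)\ge K^\gamma$.

*Remark 2.* In case (ii) the problem does have the weak dependence on $K$ sought by Nazin and Miller, but no admissible mirror descent achieves it at the optimal rate in $T$. The constants are not optimized. The proof works with $N=2^{70}$, and $\gamma$ is correspondingly tiny.

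## 4. DEFINITION OF THE STRATEGY

We rescale the losses so that $\sigma=1$. Define values and gaps by
$$Q(i,\ell)=a_{i\ell}+\frac1M\sum_{i'\text{ child of }(i,\ell)}V(i'),\qquad V(i)=\min_\ell Q(i,\ell),\qquad \Delta(i,\ell)=Q(i,\ell)-V(i).$$
The sum is absent at leaves. Note that $0\le V(i)\le Q(i,\ell)\le h(i)$.

A *routine* for a state or a pair is called on successive visits to it. On each call it controls the chain until the episode ends. It uses only the data of its own calls and maintains an estimate of $V$ or $Q$. We define routines by induction on the height $j$, with the parameters
$$q_j=\sqrt N\big(600\sqrt{kmM}\big)^{j-1},\qquad b_j=200\sqrt{km}\,q_j,\qquad\text{so that}\quad\rho_j=5\sqrt N\,b_j .$$

**Pair routine.** Keep one state routine for each child. On each call, apply the control and pass the call to the routine of the child reached. After $t\ge1$ calls, the estimate $\hat Q_t$ is the mean of the $t$ losses observed at the pair plus the average of the $M$ current estimates of the children. At a leaf only the mean loss is used.

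**Probe.** A probe of control $\ell$ with size $n$ and multiplicity $m'$ runs $m'$ fresh copies of the routine for $(i,\ell)$, for $n$ calls each. It returns a median of their estimates.

**Polynomial.** Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, let $x_0=1/(2N)$, and put
$$P(x)=\mathrm{Ch}_k\Big(\frac{1+x_0-2x}{1-x_0}\Big)\Big/\mathrm{Ch}_k\Big(\frac{1+x_0}{1-x_0}\Big)=\prod_{r=1}^k\Big(1-\frac x{x_r}\Big).$$
Its roots $x_1,\dots,x_k$ lie in $(x_0,1)$.

**Run of order $S\ge0$** at a state of height $j$. Put $\varepsilon_s=4q_j2^{-s}$, $m_s=m+4(S-s)$ and $U_0=\{1,\dots,N\}$.

1. For $s=0,\dots,S$, probe every $\ell\in U_s$ with size $4^s$ and multiplicity $m_s$, obtaining $Y^s_\ell$. Put
$$y_s=\min_{\ell\in U_s}Y_\ell^s,\qquad U_{s+1}=\{\ell\in U_s:\ Y^s_\ell\le y_s+2\varepsilon_s\}.$$
2. Draw $k$ controls independently and uniformly from $U_{S+1}$. Probe each with size $N4^S$ and multiplicity $m$, obtaining $Z_1,\dots,Z_k$.
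3. With $I=[y_S-\varepsilon_S,\,y_S+\varepsilon_S]$, output
$$\hat V=y_S-\varepsilon_S+\int_I\prod_{r=1}^k\Big(1-\frac{\mathbf 1\{Z_r\le\theta\}}{x_r}\Big)\,d\theta. \tag{3}$$
4. Run a fresh pair routine for some control in $U_{S+1}$ until the run has used exactly $\tau_S=2kmN4^S$ calls.

Since $m\ge4$,
$$\sum_{s\le S}m_s4^s\le2m4^S,\qquad\sum_{s\le S}m_s2^s\le4m2^S. \tag{4}$$
Hence steps 1 and 2 use at most $(2+k)mN4^S\le\tau_S$ calls.

**State routine.** Perform runs of orders $0,1,2,\dots$ in turn. The estimate $\hat V_t$ after $t$ calls is the output of the last completed run, or 0 if there is none.

**Strategy.** For each state $i$, one copy of its routine serves all episodes that start at $i$.

*Remark 3.* Step 1 is successive elimination with median-of-means estimates, and it only locates the interval $I$. The accurate measurements in step 2 involve at most $k$ of the $N$ controls.

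## 5. CONCLUSIONS

On a complete tree with wide chance moves, the minimax regret can be polynomially smaller than $\sigma\sqrt{KNT}$. Theorem 1 gives its growth per level up to a factor $O(\ln N)$. No choice of prox-functions or gains lets admissible mirror descent obtain this saving. Theorem 2 does not cover other loss estimators, updates at every step, or losses with a fixed bounded range. The largest possible value of $\gamma$ remains open.

## Appendix A. PROOFS

Throughout, $\sigma=1$ and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### A.1 Auxiliary lemmas

**Lemma 1.** For every strategy, $\mathbb E\sum_{t<T}\xi_t-TA_{\min}$ differs from $\mathbb E\sum_{t<T}\Delta(z_t,u_t)$ by at most $2H$.

*Proof.* Put $g=\sum_i\nu_iV(i)/\bar h\in[0,1]$ and $f(i)=V(i)-gh(i)$. Then $|f|\le H$ and $\sum_i\nu_if(i)=0$. At inner states and at leaves alike,
$$a_{i\ell}-g=\Delta(i,\ell)+f(i)-\mathbb E[f(z_{t+1})\mid z_t=i,u_t=\ell].$$
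Averaging against $c\in C$ shows that $A_{\min}=g$. Summing along the trajectory gives the claim. ∎

**Lemma 2.** For $N\ge4$ we have $|P|\le1/N$ on $[x_0,1]$, and $0\le1-P(x)\le\min\{1,2Nkx\}$ on $[0,x_0]$. Moreover, $\prod_rx_r^{-1}\le6^k$.

*Proof.* The denominator in the definition of $P$ is at least
$$\frac12\Big(\frac{1+\sqrt{x_0}}{1-\sqrt{x_0}}\Big)^k\ge\frac12e^{k/\sqrt N}\ge N,$$
and the numerator has modulus at most 1 on $[x_0,1]$. The second claim follows from the product form. Finally, $\prod_r x_r^{-1}$ is the modulus of the leading coefficient of $P$, which is at most $(4/(1-x_0))^k$. ∎

**Lemma 3** (after Špalek (2008)). For every integer $n\ge2$ there are distributions $\mu_n^0,\mu_n^1$ on $\{0,\dots,n^2\}$ whose moments agree up to order $n$, with $\mu_n^0(0)=0$ and $\mu_n^1(0)\ge1/8$.

*Proof.* Take the $n+2$ points $0,2$ and $1,4,\dots,n^2$. Give the point $x$ the weight $\omega_x=\prod_{y\ne x}(x-y)^{-1}$. These are the weights of a divided difference, so they annihilate polynomials of degree at most $n$. Direct computation gives
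$$|\omega_0|=\frac1{2\,n!^2},\qquad|\omega_{r^2}|=\frac2{|r^2-2|\,(n-r)!\,(n+r)!}\le\frac{4|\omega_0|}{|r^2-2|}\quad(1\le r\le n).$$
The signs alternate along $0,1,2,4,\dots$, so the sign class not containing 0 consists of positive squares. Its mass is at most $8|\omega_0|$, because $\sum_{r\ge1}|r^2-2|^{-1}\le2$. The two sign classes have equal mass. Normalize them, and let $\mu_n^1$ be the one containing 0. ∎

### A.2 Proof of Proposition 1

The *regret of a routine* is the expected sum of the gaps incurred during its calls. For a pair routine, the gap of the pair itself is not counted. Put $\rho'_1=0$ and $\rho'_j=\sqrt M\rho_{j-1}$ for $j\ge2$. We prove two statements at each height $j$.

**(Q)** After $t\ge1$ calls, a pair routine has $\|\hat Q_t-Q\|_2\le q_j/\sqrt t$ and regret at most $\rho'_j\sqrt t$.

**(V)** After $t\ge0$ calls, a state routine has regret at most $\rho_j\sqrt t$, and
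$$|\mathbb E\hat V_t-V|\le\frac{b_j}{\sqrt{t+1}},\qquad\|\hat V_t-V\|_2\le\frac{\sqrt M\,b_j}{\sqrt{t+1}} .$$

Statement (Q) is immediate for $j=1$.

**From (V) at height $j-1$ to (Q) at height $j$.** Let $n_1,\dots,n_M$ be the numbers of calls passed to the children. Given these numbers, the children's estimates are independent and satisfy (V). The squared bias and the variance of their average are therefore each at most
$$\frac{b_{j-1}^2}{M}\sum_{r=1}^M\frac1{n_r+1}.$$
Each $n_r$ is binomial with parameters $t$ and $1/M$, so $\mathbb E(n_r+1)^{-1}\le M/(t+1)$. Hence
$$\|\hat Q_t-Q\|_2\le\frac{1+\sqrt{2M}\,b_{j-1}}{\sqrt t}\le\frac{3\sqrt M\,b_{j-1}}{\sqrt t}=\frac{q_j}{\sqrt t}.$$
The regret is at most $\rho_{j-1}\mathbb E\sum_r\sqrt{n_r}\le\rho_{j-1}\sqrt{Mt}$.

**From (Q) to (V) at height $j$.** Write $q,b,\rho'$ for $q_j,b_j,\rho'_j$, and $Q_\ell$ for $Q(i,\ell)$. We use the inequalities
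$$q\ge j\sqrt N,\qquad\sqrt N\le k\le N^2,\qquad36^kN\le36^kk^2\le M.$$

*Probes.* Let $Y$ be the result of a probe of $\ell$ with size $n$ and multiplicity $m'\ge4$, and put $\epsilon=4q/\sqrt n$. For $x\ge1$, each copy errs by more than $x\epsilon$ with probability at most $(4x)^{-2}$. The median errs by that much only if at least half of the copies do. Thus
$$\mathbb P(|Y-Q_\ell|>x\epsilon)\le(2x)^{-m'},\qquad\mathbb E\big[(Y-Q_\ell)^2\mathbf 1\{|Y-Q_\ell|>\epsilon\}\big]\le2^{1-m'}\epsilon^2, \tag{A.1}$$
where the second bound follows by integrating the first.

*Elimination.* Consider a run of order $S$. Put
$$\varepsilon=\frac{\varepsilon_S}{\sqrt N},\qquad v_s=\min_{\ell\in U_s}Q_\ell,\qquad e_s=\max_{\ell\in U_s}|Y^s_\ell-Q_\ell|,\qquad e_s^*=e_s\mathbf 1\{e_s>\varepsilon_s\}.$$
By (A.1) and $2^m\ge2N^4$,
$$\|e_s^*\|_2^2\le2N2^{-m_s}\varepsilon_s^2\le4^{-(S-s)}\varepsilon^2.$$
So $e^*=\sum_se_s^*$ satisfies $\|e^*\|_2\le2\varepsilon$.

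If $e_s\le\varepsilon_s$, the best control of $U_s$ survives. In any case the control attaining $y_s$ survives, and its value is at most $v_s+2e_s$. Therefore $0\le v_{s+1}-v_s\le2e_s^*$.

Every $\ell\in U_{s+1}$ has $Q_\ell\le v_s+2\varepsilon_s+2e_s\le v_s+4\varepsilon_s+2e_s^*$. Since $v_0=V$, we obtain
$$0\le v_{S+1}-V\le2e^*,\qquad\mathbb E\max_{\ell\in U_{s+1}}\Delta(i,\ell)\le4\varepsilon_s+4\varepsilon\le8\varepsilon_s. \tag{A.2}$$

*The estimate (3).* Let $v=v_{S+1}$, and let $\bar v$ be the point of $I$ nearest to $v$. Since $y_S=\min_{U_{S+1}}Y^S_\ell$, we have $|y_S-v|\le e_S$, and so $|\bar v-v|\le e_S^*$. With (A.2), this gives $\|\bar v-V\|_2\le6\varepsilon$.

Condition on step 1. The $Z_r$ are then independent with a common distribution function $F$, and
$$\mathbb E[\hat V\mid\text{step 1}]-\bar v=\int_I\big(P(F(\theta))-\mathbf 1\{\theta<v\}\big)\,d\theta .$$
The probes of step 2 have $\epsilon=\varepsilon$ in (A.1). We bound the integrand using Lemma 2.

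- If $\theta<v-\varepsilon$, then $F(\theta)\le2^{-m}$. The integrand has modulus at most $2Nk2^{-m}\le1/N$.
- If $\theta\ge v+\varepsilon$, then $F(\theta)\ge1/(2N)$, because the best control of $U_{S+1}$ is drawn with probability at least $1/N$. The modulus is again at most $1/N$.
- On the remaining interval, of length $2\varepsilon$, the modulus is at most 2.

The integral thus has modulus at most $2\varepsilon_S/N+4\varepsilon\le6\varepsilon$.

The product in (3) has modulus at most $\prod_r x_r^{-1}\le6^k$. Hence $|\hat V-\bar v|\le2\varepsilon_S(6^k+1)\le4\sqrt M\varepsilon$. Altogether,
$$|\mathbb E\hat V-V|\le12\varepsilon,\qquad\|\hat V-V\|_2\le12\sqrt M\,\varepsilon,\qquad\text{where }\varepsilon=4q\sqrt{2km/\tau_S}.$$

If the last completed run has order $S$, then $t+1\le16\tau_S/3$, and so $12\varepsilon\le b/\sqrt{t+1}$. If no run is complete, then $t+1\le2kmN$, and the error is $V\le q/\sqrt N\le b/\sqrt{t+1}$. This proves the two estimation bounds in (V).

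*Regret.* By (Q) and (4), the pair routines used in a run have total regret at most
$$\rho'\big(4Nm2^S+km\sqrt N\,2^S+\sqrt{\tau_S}\big)\le5\sqrt{km}\,\rho'\sqrt{\tau_S}.$$
By (A.2), the largest gap in $U_s$ has expectation at most $16\varepsilon_s$. This also holds for $s=0$, since gaps are at most $j\le q$. The gaps incurred at $i$ itself therefore contribute at most
$$\sum_{s\le S}Nm_s4^s\cdot16\varepsilon_s+8\varepsilon_S\tau_S\le192\,kmNq\,2^S\le\sqrt N\,b\sqrt{\tau_S}.$$

Let $t>\tau_0$. The runs begun during the first $t$ calls have $\sum\sqrt{\tau_S}\le4\sqrt t$. Gaps are nonnegative, so completing the last run can only increase the regret. The regret is thus at most
$$\big(20\sqrt{km}\,\rho'+4\sqrt N\,b\big)\sqrt t\le\big(\tfrac1{30}+\tfrac45\big)\rho_j\sqrt t\le\rho_j\sqrt t.$$
If $t\le\tau_0$, each call contributes at most $j$ in expectation, and $jt\le b\sqrt t$. This proves (V).

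**Conclusion.** Let $n_i$ be the number of episodes that start at $i$ before time $T$. It depends only on the restarts, so it is independent of the data of the routines. Also $\mathbb En_i\le\mathbf 1\{i=*\}+\nu_iT$. By (V) and Lemma 1,
$$R_T\le\rho_H+2H+\sqrt T\sum_i\rho_{h(i)}\sqrt{\nu_i}.$$
The three components of $\nu$ contribute at most $\rho_1$, $\sqrt\lambda\rho_H$ and $\sqrt\lambda\rho_H$ to the last sum. ∎

### A.3 Proof of Theorem 1

The upper bound follows from Proposition 1, since $\sqrt{km}=O(N^{1/4}\ln N)$.

For the lower bound, put $n=\lfloor\sqrt N\rfloor$ and $n_0=\lceil\log_28K\rceil$. Note that $M\ge2^{20}N$. Define quotas $w'_j$ for pairs and $w_j$ for states by
$$w'_H=T,\qquad w_{j-1}=4w'_j/M\quad(2\le j\le H),\qquad w'_j=w_j/n\quad(2\le j<H).$$
Then
$$w_j\ge w_1=T(4/M)^{H-1}n^{-(H-2)}\ge4T/K.$$
Put $\alpha=n_0/(6w_1)$, and take $T$ so large that $\alpha\le1$.

**Step 1: two priors.** For $\beta\in\{0,1\}$ we label the tree at random, from the top down.

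- The pair $(*,1)$ gets the label $\beta$, and the other root pairs get $1-\beta$.
- A pair passes its label to all its children. Their subtrees are then generated independently.
- A non-root inner state with label $\beta'$ draws $X\sim\mu_n^{\beta'}$. It gives the label 0 to a uniformly chosen set of $X$ of its pairs, and the label 1 to the others.
- A leaf with label $\beta'$ draws $X\sim\mu_{n_0}^{1-\beta'}$.

All losses at inner states are zero. At a leaf, the loss of control 1 is zero with probability $1-\alpha$. Otherwise it equals $\alpha^{-1/2}$ with probability $X/n_0^2$, and $\alpha^{-1/2}/2$ with the remaining probability. With $\chi=\sqrt\alpha/(2n_0^2)$, its mean is $\chi(n_0^2+X)$. The other controls at a leaf have the constant loss $\chi(n_0^2+1)$.

Assumptions A2–A3 hold. Let $\mathbb P_\beta$ denote the joint law of the instance and the history.

**Step 2: the values are separated.** For $j<H$, let $\bar V_j^0$ and $\bar V_j^1$ be the mean values of a state of height $j$ under the two labels. Put $\Gamma_j=\bar V_j^1-\bar V_j^0$, and let $s_j$ be the larger of the two standard deviations.

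A leaf has value $\chi(n_0^2+1)-\chi\mathbf 1\{X=0\}$. Hence $\Gamma_1\ge\chi/8$ and $s_1\le\chi/2\le16\Gamma_1$.

Suppose that $s_{j-1}\le16\Gamma_{j-1}$. At a state of height $j$, let $\eta$ be the largest deviation of a $Q$-value from the mean $\bar V^{0}_{j-1}$ or $\bar V^{1}_{j-1}$ prescribed by its label. Each $Q$-value is an average of $M$ independent values, so
$$\|\eta\|_2\le\sqrt{N/M}\,s_{j-1}\le\Gamma_{j-1}/64. \tag{A.3}$$
For $j<H$, the value of the state is within $\eta$ of $\bar V_{j-1}^0+\Gamma_{j-1}\mathbf 1\{X=0\}$. Thus
$$\Gamma_j\ge\big(\tfrac18-\tfrac1{32}\big)\Gamma_{j-1}\ge\frac{\Gamma_{j-1}}{11},\qquad s_j\le\big(\tfrac12+\tfrac1{64}\big)\Gamma_{j-1}\le16\Gamma_j .$$
By induction, $\Gamma:=\Gamma_{H-1}\ge11^{-(H-2)}\chi/8$.

At the root, (A.3) shows that $\eta\le\Gamma/4$ with probability at least $255/256$. On that event, every root pair labelled 1 has gap at least $\Gamma/2$.

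**Step 3: the priors are indistinguishable.** For a history of length $T$, define *exposed* objects recursively.

- A leaf is exposed if more than $n_0$ nonzero losses of its control 1 were observed.
- A pair at an inner state is exposed if one of its children is.
- A non-root inner state is exposed if more than $n$ of its pairs are.

Fix a history. For a non-root state or an inner pair, let $L^{\beta'}$ be the probability of the losses recorded in its subtree, averaged over the prior given the label $\beta'$. We claim that $L^0=L^1$ for every unexposed object.

At an unexposed leaf, the probability of the recorded losses is a polynomial in $X$ of degree at most $n_0$, so Lemma 3 applies. At an unexposed pair, $L^{\beta'}$ is a product over unexposed children.

At an unexposed inner state, $L^{\beta'}$ is the expectation of a product over its pairs. By induction, this product depends on the labels of at most $n$ specified pairs. Given $X$, the probability of any pattern of these labels is hypergeometric, and is a polynomial in $X$ of degree at most $n$. Lemma 3 applies again, and the claim follows.

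The transitions and the strategy contribute the same factor to the probability of a history under both priors. Therefore $\mathbb P_0$ and $\mathbb P_1$ agree on every history in which no root pair is exposed.

**Step 4: exposure is unlikely.** Generate in advance the restarts, the successive children drawn at each inner pair, and the successive losses of each leaf. Consider three events.

(a) In the first $\lfloor w'_j\rfloor$ uses of any pair of height $j\ge2$, no child is drawn more than $w_{j-1}/2$ times.

(b) Among the first $T$ restarts, no state $i\ne*$ occurs more than $w_{h(i)}/2$ times.

(c) At every leaf, the first $\lfloor w_1\rfloor$ uses of control 1 give at most $n_0$ nonzero losses.

In (a) and (b) the expected counts are at most half of the thresholds; in (b) we use $\nu_i=K^{-2}$. So both events have probability tending to 1. Event (c) fails with probability at most $K(e\alpha w_1/n_0)^{n_0}\le K2^{-n_0}\le1/8$.

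On these events, an object that is visited or used no more often than its quota is unexposed. For leaves this is (c). If a pair is within its quota, then so are its children, by (a) and (b). If a state is within its quota $nw'_j$, then at most $n$ of its pairs exceed theirs. Since $w'_H=T$, no root pair is exposed.

**Step 5: the regret.** Let $W$ be the event that no root pair is exposed and the root is visited at least $T/(2H)$ times. There are at least $T/H$ episodes, and $\nu_*\ge1-1/K$. Hence $\mathbb P_0(W)\ge3/4$ for all large $T$, uniformly in the strategy.

Let $W_1\subset W$ be the part on which $(*,1)$ is used at least $T/(4H)$ times. By Step 3,
$$\mathbb P_1(W_1)+\mathbb P_0(W\setminus W_1)\ge3/4.$$
On each of these two events, under the corresponding prior, root pairs labelled 1 are used at least $T/(4H)$ times. Averaging over $\beta$ and using Step 2 and Lemma 1, we get
$$R_T^*+2H\ge\frac12\cdot\frac\Gamma2\cdot\frac T{4H}\Big(\frac34-\frac2{256}\Big)\ge\frac{\Gamma T}{32H}.$$
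Finally,
$$\chi T=\frac{\sqrt T\,(M/4)^{(H-1)/2}\,n^{(H-2)/2}}{2\sqrt6\,n_0^{3/2}},\qquad n\ge\frac{\sqrt N}2,\qquad n_0=O(\ln K).$$
Together with the bound on $\Gamma$, this gives the lower bound. ∎

### A.4 Proof of Theorem 2

The chain is fixed and $T\to\infty$. Write $[t]=t_s$ for $t_s\le t<t_{s+1}$. Let $\mathcal F_t$ be the history up to and including $z_t$.

**Step 1: two sampling estimates.** By A4, the matrix $(\mathrm{Id}-\Pi(d)+\mathbf 1p(d)^\top)^{-1}$ and the numbers $1/p_i(d)$ are continuous on the compact set of stationary strategies. So there is a constant $L$ such that, for all $d$ and $i$, the equation
$$\frac{\mathbf 1\{z=i\}}{p_i(d)}-1=\phi(z)-(\Pi(d)\phi)(z)$$
has a solution $\phi$ with oscillation at most $L$.

Consequently, over a batch or over its remainder after a stopping time, the conditional expectation of $\sum_t\mathbf 1\{z_t=i\}/p_i(d)$ is within $L$ of the number of terms. For every pair $e$ and all loss laws, this gives
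$$\Big|\mathbb E\sum_{t<T}\mathbf 1\{(z_t,u_t)=e\}-\mathbb E\sum_{t<T}c_t^e\Big|\le L\bar s. \tag{A.4}$$

By (2), the increment of $\zeta^{i\ell}$ at time $t$ has conditional mean at most $a_{i\ell}\mathbf 1\{z_t=i\}/p_i(d)$. For large $T$ we have $L\bar s\le T$. Then, for every stopping time $\tau\le T$ and every $\mathcal F_\tau$-measurable pair $e$,
$$\mathbb E[\zeta_T^e-\zeta_\tau^e\mid\mathcal F_\tau]\le2Ta_e\mathbf 1\{\tau<T\}. \tag{A.5}$$

**Step 2: the instance.** Let $B$ be the set of leaves that are not below $(*,1)$, so that $|B|\ge K/4$. Under every stationary strategy the root has probability $p_*=\nu_*/\bar h\ge\lambda/(2H)$.

Write $x(c)=c^{*,1}$. The mass of $B$ under $c$ is
$$p_*-x(c)+p'.$$
Here $p'\le\lambda/(K\bar h)\le p_*$ is the frequency of episodes that start below $(*,2),\dots,(*,N)$. It does not depend on $c$.

Put
$$\delta=2^{-11},\qquad\alpha=\frac{\delta|B|(N-1)}{p_*T},\qquad\theta=\frac{\sqrt\alpha}2 .$$
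Give the pair $(*,1)$ the constant loss $\theta$. Give every pair at a leaf of $B$ the loss $\alpha^{-1/2}$ with probability $\alpha$, and 0 otherwise; its mean is $2\theta$. All other losses are zero. For large $T$ this instance satisfies A2–A3, and
$$\langle a,c\rangle-A_{\min}=\theta\,(p_*-x(c)),\qquad\langle a,c\rangle\le4\theta p_* . \tag{A.6}$$

We show that $R_T>\delta^2\theta p_*T$ for all large $T$. This proves the theorem, because
$$\theta p_*T=\tfrac12\sqrt{\delta|B|(N-1)p_*T}.$$
Suppose instead that $R_T\le\delta^2\theta p_*T$ along a sequence of horizons. We derive incompatible bounds on
$$\Sigma=\sum_{t<T}\langle\zeta_{[t]},c_t\rangle .$$

**Step 3: $\Sigma$ is large.** We have $\|a\|_1=O(T^{-1/2})$ and $\bar s=o(T)$. By (A.4) and (A.6),
$$\mathbb E\sum_{t<T}(p_*-x(c_t))\le(\delta^2+o(1))\,p_*T.$$
By (A.4), the same bound holds for the expected number of uses of controls $2,\dots,N$ at the root.

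The visits to the root form a renewal process that does not depend on the controls. Their number before time $T/3$ is $p_*T/3+o(T)$ in probability. By Markov's inequality, for large $T$ the following both hold with probability at least $0.99$:

- the pair $(*,1)$ is used at least $p_*T/4$ times before time $T/3$;
- $\sum_{t\ge T/2}x(c_t)\ge p_*T/5$.

By (2), each use of $(*,1)$ adds at least $\theta/p_*$ to $\zeta^{*,1}$ when $T$ is large. Batch lengths are $o(T)$, so $[t]\ge T/3$ for $t\ge T/2$. Hence
$$\mathbb P\big(\Sigma\ge\theta p_*T^2/20\big)\ge0.99. \tag{A.7}$$

**Step 4: comparison with a second run.** Let $E$ be the event $\|\zeta_T\|_1\le T/\sqrt{\bar s}$. By (A.5), $\mathbb E\|\zeta_T\|_1=O(\sqrt T)$, so $\mathbb P(E)\to1$.

Fix an outcome in $E$, and consider the instance with constant losses
$$a'=\delta\zeta_T/T.$$
It satisfies A2–A3, since $\|a'\|_1\le\delta/\sqrt{\bar s}\le1$. Run the same strategy on it, independently of the first run, and mark this second run by primes.

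Let $c_t^\circ$ be a fixed minimizer of the function $\psi=\psi_s$ in force at time $t$. Applying (1) to both runs gives
$$\langle\zeta_{[t]},c_t\rangle+\psi(c_t)\le\langle\zeta_{[t]},c'_t\rangle+\psi(c'_t),$$
$$\psi(c'_t)\le\langle\zeta'_{[t]},c_t^\circ\rangle+\psi(c_t^\circ)\le\langle\zeta'_{[t]},c_t^\circ\rangle+\psi(c_t).$$
The entries of $\zeta$ and $\zeta'$ are nondecreasing in time. Therefore
$$\langle\zeta_{[t]},c_t\rangle\le\langle\zeta_T,c'_t\rangle+\langle\zeta'_T,c_t^\circ\rangle .$$

We average this over the second run. By (A.5), $\mathbb E'\zeta'_T\le2\delta\zeta_T$. By the definition of $R_T$ and (A.4),
$$\mathbb E'\sum_{t<T}\langle a',c'_t\rangle\le T\min_{c\in C}\langle a',c\rangle+R_T+L\sqrt{\bar s}.$$
Multiply the last inequality by $T/\delta$, and note that $\sqrt{\bar s}=o(\theta T)$. We obtain
$$\Sigma\,\mathbf 1_E\le T\min_{c\in C}\langle\zeta_T,c\rangle+2\delta\sum_{t<T}\langle\zeta_T,c_t^\circ\rangle+(\delta+o(1))\,\theta p_*T^2. \tag{A.8}$$
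The points $c_t^\circ$ are deterministic. By (A.5) and (A.6), the middle term has expectation at most $16\delta\theta p_*T^2$.

**Step 5: the empirical minimum is too low.** Consider the stationary strategy that chooses uniformly among $2,\dots,N$ at the root, uniformly among all controls at the other inner states, and a control with the least entry of $\zeta_T$ at each leaf. By symmetry it gives each leaf of $B$ the mass $(p_*+p')/|B|$. The matrix $\zeta_T$ vanishes outside $(*,1)$ and the pairs at $B$. Hence
$$\min_{c\in C}\langle\zeta_T,c\rangle\le\frac{2p_*}{|B|}\sum_{i\in B}\min_\ell\zeta_T^{i\ell}.$$

Let $\tau_i$ be the first time at which $N-1$ nonzero losses have already been observed at $i$, or $T$ if there is no such earlier time. At time $\tau_i$, some control at $i$ still has a zero entry. Applying (A.5) to that control gives
$$\mathbb E\min_\ell\zeta_T^{i\ell}\le4\theta T\,\mathbb P(\tau_i<T).$$
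By (A.4), the expected number of nonzero losses in $B$ is at most $\alpha(2p_*T+o(T))$. So for large $T$,
$$\sum_{i\in B}\mathbb P(\tau_i<T)\le\frac{3\alpha p_*T}{N-1}=3\delta|B|,\qquad\mathbb E\min_{c\in C}\langle\zeta_T,c\rangle\le24\,\delta\theta p_*T .$$

Now (A.8) gives
$$\mathbb E[\Sigma\mathbf 1_E]\le(41\delta+o(1))\,\theta p_*T^2<0.03\,\theta p_*T^2.$$
But (A.7) and $\mathbb P(E)\to1$ give $\mathbb E[\Sigma\mathbf 1_E]\ge0.04\,\theta p_*T^2$ for large $T$. This contradiction proves the theorem. ∎

### A.5 Proof of Corollary 1

Choose $N$ so that $\omega=600\sqrt{km/N}<1$; the value $N=2^{70}$ will do. Take $M=100^k$ and
$$\gamma=\frac{\ln(1/\omega)}{2\ln(MN)}.$$
Then
$$\rho_H/\rho_1=(MN)^{(H-1)/2}\,\omega^{H-1}\le K^{1/2}(K/2)^{-2\gamma}.$$

For $\lambda=1$, the coefficient of $\sqrt T$ in Proposition 1 is at most $3\rho_H$, which is at most $K^{1/2-\gamma}$ for large $H$. Together with Theorem 2, this proves (i).

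For $\lambda=(\rho_1/\rho_H)^2$, that coefficient equals $3\rho_1$. The bound of Theorem 2 is then at least $\kappa_3(K/2)^{2\gamma}/\sqrt H$, which exceeds $K^\gamma$ for large $H$. This proves (ii). ∎
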